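\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\VG}{V_{\mathrm{GUE}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\let\epsilon\varepsilon

\begin{document}

\title[The optimal regularity condition for orthogonal polynomial ensembles]{On the optimal regularity condition in the CLT for general orthogonal polynomial ensembles}
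\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider orthogonal polynomial ensembles on the real line with arbitrary reference measures, and determine how regular a test function has to be in order to work for all of them. For bounded continuous $f$, the supremum over all ensembles of the variance of the linear statistic is comparable to an explicit quantity $\cE[f]$. It is the sum of the squared $\dot H^{1/2}$-seminorm and a quadratic variation of the local averages of $f$. A continuous, compactly supported $f$ obeys the central limit theorem (CLT) in every sequence of ensembles with asymptotically constant recurrence coefficients if and only if $\cE[f]<\infty$. For bounded $f$ with compact support in $(-2,2)$, the same condition is necessary and sufficient for the CLT to hold for every fixed, a.e.\ positive weight on $[-2,2]$. For such test functions and weights, finiteness of the limiting variance implies the CLT if $f$ has bounded variation or is H\"older continuous of order $1/2$, and the order $1/2$ cannot be lowered. The proof uses the spectral shift function of a rank-one perturbation in place of asymptotics of orthogonal polynomials.
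\end{abstract}

\maketitle

\section{Introduction and main results}

Let $\mu$ be a positive measure on $\RR$ with finite moments and at least $n$ points in its support. The orthogonal polynomial ensemble (OPE) of size $n$ is the probability measure
\begin{equation}\label{eq:OPE}
 \frac1{Z}\prod_{i<j}(\lambda_i-\lambda_j)^2\,d\mu(\lambda_1)\cdots d\mu(\lambda_n).
\end{equation}
Examples include the eigenvalues of the Gaussian and Laguerre Unitary Ensembles (GUE and LUE), the unitarily invariant matrix models with a general potential, and many discrete models of tilings and growth. For $f:\RR\to\RR$ we study the linear spectral statistic (LSS) and its centred version,
\[
 \cN_n[f]:=\sum_{j=1}^n f(\lambda_j),\qquad \cN_n^\circ[f]:=\cN_n[f]-\EE[\cN_n[f]].
\]
We write $\Var_{\mu,n}[f]$ for the variance of $\cN_n[f]$.

The orthonormal polynomials of $\mu$ satisfy a recurrence $xp_k=a_{k+1}p_{k+1}+b_kp_k+a_kp_{k-1}$. Let $P_n$ be the orthogonal projection of $L^2(\mu)$ onto the polynomials of degree less than $n$. The ensemble is determinantal, and the Christoffel--Darboux formula gives (see \cite{PS})
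\begin{equation}\label{eq:var}
 \Var_{\mu,n}[f]=\|(1-P_n)fP_n\|_{\HS}^2=\iint F\,d\Gamma_n,\qquad F(x,y):=\Big(\frac{f(x)-f(y)}{x-y}\Big)^2,
\end{equation}
where $d\Gamma_n:=\frac12a_n^2\,(p_n(x)p_{n-1}(y)-p_{n-1}(x)p_n(y))^2\,d\mu(x)d\mu(y)$.

Now let the measure $\mu=\mu_n$ depend on $n$. Breuer and Duits \cite{BD} found that Gaussian fluctuations are governed by the recurrence coefficients near the index $n$. Suppose that
\begin{equation}\label{eq:Nevai}
 \lim_{n\to\infty}a_{n+k}(\mu_n)=1,\qquad \lim_{n\to\infty}b_{n+k}(\mu_n)=0\qquad\text{for every fixed }k\in\ZZ.
\end{equation}
Their theorem states that, for each real polynomial $f$, $\cN_n^\circ[f]$ then converges in distribution to a centred Gaussian with variance
\begin{equation}\label{eq:VGUE}
 \VG[f]:=\int_{-2}^2\int_{-2}^2F(x,y)\,\frac{4-xy}{4\pi^2\sqrt{4-x^2}\sqrt{4-y^2}}\,dxdy.
\end{equation}
Under a tail assumption on the ensembles they extend this to $C^1$ functions. After an affine change of variable, \eqref{eq:Nevai} holds for the GUE and for the LUE with any positive limiting aspect ratio. It also holds far beyond the classical cases. Let
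\[
 \cW:=\{w\in L^1([-2,2]) : w>0\text{ a.e.}\}.
\]
Rakhmanov's theorem \cite{Rakh,MNT} says that \eqref{eq:Nevai} holds for $\mu_n=w(x)dx$ whenever $w\in\cW$.

The formula \eqref{eq:VGUE} asks for only half a derivative. For bounded $f$ with compact support in $(-2,2)$, it is finite exactly when the squared $\dot H^{1/2}$-seminorm
\[
 H[f]:=\iint_{\RR^2}F(x,y)\,dxdy
\]
is finite. Johansson \cite{Joh}, working with polynomial potentials, conjectured that a finite limiting variance should be all that the CLT requires. The corresponding statement for Haar unitary matrices is true \cite{DE}. The GUE was studied by Kopel \cite{Kopel}. Hu \cite{Hu} treated the LUE with a hard edge, for bounded $f$ whose variance functional remains finite when it is continued slightly past the soft edge. Lambert \cite{Lambert} obtained variance estimates for $H^{1/2}$ functions with additional regularity at the edges, for one-cut ensembles whose polynomials have classical asymptotics. For bulk test functions in $H^{1/2+\epsilon}$, the CLT was proved for smooth Wigner matrices by Landon and Sosoe \cite{LS}, following Sosoe and Wong \cite{SW}, and for Gaussian $\beta$-ensembles with $\beta\le2$ by Zhang \cite{Zhang}.

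These results all use fine information about the particular model. Without such information, the standard tool is the bound $\Var_{\mu,n}[f]\le a_n^2\|f'\|_\infty^2$, which follows from \eqref{eq:var}; see \cite{Pastur,BD}. On the unit circle, Duits and Kozhan \cite{DK} treat general measures under the condition $\sum|k|^{1/2}|\hat f_k|<\infty$.

In this work we find the necessary and sufficient regularity condition for general OPEs. It consists of $H[f]<\infty$ and one further requirement, which we now describe. Write
\[
 u(x,t):=\frac1{2t}\int_{x-t}^{x+t}f(s)\,ds,\qquad d\lambda_c(s):=\frac{ds}{|s-c|}.
\]
A \emph{shell} is a set $\Sigma=\{s\in\RR: r<|s-c|<R\}$ with $0<r<R$. Its \emph{hull} is $I=[c-R,c+R]$, and the increment of $f$ across it is
\[
 \Delta_\Sigma f:=u(c,R)-u(c,r).
\]
We call a finite sequence of shells $\Sigma_1,\dots,\Sigma_m$ \emph{sparse} if
\begin{equation}\label{eq:sparse}
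 R_k\ge4r_k\qquad\text{and}\qquad \lambda_{c_k}\Big(\Sigma_k\cap\bigcup_{j>k}I_j\Big)<1\qquad\text{for every }k.
\end{equation}
That is, the later hulls cover less than one unit of the logarithmic length of each shell. Define
\begin{equation}\label{eq:E}
 S[f]:=\sup_{(\Sigma_k)\text{ sparse}}\ \sum_k(\Delta_{\Sigma_k}f)^2,\qquad \cE[f]:=H[f]+S[f].
\end{equation}
We compare $\cE[f]$ with the two quantities
\begin{equation}\label{eq:Vstar}
 V_*[f]:=\sup_{\mu,\,n}\Var_{\mu,n}[f],\qquad D[f]:=\sup_{\operatorname{rank}(A-B)=1}\|f(A)-f(B)\|_{\HS}^2.
\end{equation}
The first supremum is over all OPEs. The second is over Hermitian matrices of any size. The main results are the following.

\begin{theorem}\label{thm:var}
There is an absolute constant $C$ such that, for every bounded continuous $f:\RR\to\RR$,
\[
 C^{-1}\cE[f]\le V_*[f]\le\tfrac12D[f]\le C\,\cE[f].
\]
\end{theorem}

\begin{lemma}\label{lem:approx}
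Let $f$ be a bounded Borel function with compact support and $\cE[f]<\infty$. Then $f$ agrees a.e.\ with a continuous function, and there are $f^k\in C_c^\infty(\RR)$ with $\cE[f-f^k]\to0$.
\end{lemma}

\begin{theorem}\label{thm:CLT}
Let $f\in C_c(\RR)$ with $\cE[f]<\infty$, and let $(\mu_n)$ satisfy \eqref{eq:Nevai}. Then $\Var_{\mu_n,n}[f]\to\VG[f]<\infty$, and $\cN_n^\circ[f]$ converges in distribution to a centred Gaussian with variance $\VG[f]$. Moreover,
\[
 \lim_{n\to\infty}\EE\big[e^{z\cN_n^\circ[f]}\big]=e^{z^2\VG[f]/2}\qquad\text{for all }z\in\CC.
\]
\end{theorem}

\begin{theorem}\label{thm:converse}
Let $f$ be a bounded Borel function with compact support and $\cE[f]=\infty$.
\begin{enumerate}
 \item If $f$ is continuous, there is a sequence $(\mu_n)$ satisfying \eqref{eq:Nevai} for which $\Var_{\mu_n,n}[f]\to\infty$.
 \item If $\supp f\subset(-2,2)$, there is a fixed weight $w\in\cW$ for which $\limsup_n\Var_{w,n}[f]=\infty$. Such weights form a dense $G_\delta$ subset of $\cW$ in the $L^1$ topology.
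\end{enumerate}
For these ensembles $\cN_n[f]$ is not tight under any centring.
\end{theorem}

Thus a function $f\in C_c(\RR)$ obeys the CLT under the sole hypothesis \eqref{eq:Nevai} if and only if $\cE[f]<\infty$. A bounded function with compact support in $(-2,2)$ obeys the CLT for every $w\in\cW$ if and only if $\cE[f]<\infty$. The condition can be checked in the familiar function classes.

\begin{corollary}\label{cor:classes}
Let $f\in C_c(\RR)$ with $H[f]<\infty$. Then $\cE[f]<\infty$, so that Theorem \ref{thm:CLT} applies, in each of the following cases:
\begin{enumerate}
 \item $f$ has bounded variation;
 \item $f$ is H\"older continuous of order $1/2$;
 \item $f\in H^s(\RR)$ for some $s>1/2$.
\end{enumerate}
On the other hand, there is a function $f$ supported in $[0,1]$, H\"older continuous of every order less than $1/2$, such that $\VG[f]<\infty$ and the CLT fails for some $w\in\cW$.
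\end{corollary}

We add some comments on the meaning and scope of these results. The two terms of $\cE$ reflect two sources of fluctuation. The term $H$ is the usual log-correlated Gaussian field. The term $S$ comes from resonances. A weight with a narrow peak can create a state which is occupied with probability bounded away from $0$ and $1$. When its particle moves from the core of a shell to the outside, the LSS changes by about $\Delta_\Sigma f$. The $\dot H^{1/2}$-seminorm hardly registers this if $R/r$ is large. Condition \eqref{eq:sparse} describes which resonances can be present at the same time, and Theorem \ref{thm:var} says that these two sources account for the largest possible variance.

Theorem \ref{thm:CLT} needs no tail assumption and no information on the edges, which may be soft, hard or critical. The measures may be discrete or singular. The quantities $\cE$ and $V_*$ are invariant under affine maps, so Theorem \ref{thm:var} holds with the same constant on all mesoscopic and microscopic scales. For one particular ensemble the admissible class can be larger. For example, Hu's theorem allows discontinuous functions for the LUE, and it is not contained in ours. Likewise, Corollary \ref{cor:classes} disproves the extension of Johansson's conjecture to general weights, and says nothing against the conjecture for polynomial potentials.

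The equivalence of $D[f]$ and $\cE[f]$ is a statement in perturbation theory. For finite-rank perturbations, Aleksandrov and Peller \cite{AP} gave sufficient conditions of Besov type, and different necessary ones, for $f(A)-f(B)$ to lie in a Schatten class. Frank and Pushnitski \cite{FP} obtained Besov estimates under Kato smoothness assumptions on the operators. We are not aware of an earlier two-sided estimate for $D[f]$.

\subsection{Methodology}
Our starting point is the form in which Hu \cite{Hu} writes the limiting variance. After a shift to $[-2,2]$, the weight in \eqref{eq:VGUE} appears there as
\[
 \frac1{8\pi^2}\Big(\frac{|G_0(x)|}{|G_0(y)|}+\frac{|G_0(y)|}{|G_0(x)|}\Big),\qquad G_0(z)=\Big(\frac{z-2}{z+2}\Big)^{1/2}.
\]
The function $G_0$ is the perturbation determinant of a rank-one perturbation whose spectral shift function equals $1/2$ on $[-2,2]$. We let the spectral shift function vary. There are four steps.
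\begin{enumerate}
 \item A rank-one perturbation cuts the Jacobi matrix of $\mu$ at the index $n$. This bounds the variance by $D[f]/2$.
 \item For matrices, the spectral shift function is the indicator of a set $E$. Eigenvector overlaps decay exponentially in the logarithmic length on which $E$ differs from a half-line. Hence the decay is slow only across shells on which $E$ looks like a half-line. A random selection of these shells is sparse. This gives the upper bound (Section \ref{sec:upper}).
 \item Conversely, from a sparse sequence we build a spectral shift function with a jump across each shell, and then a Jacobi matrix with large variance (Section \ref{sec:lower}).
 \item When $\cE[f]$ is finite, small shells contribute little, and this yields the CLT (Section \ref{sec:approx}). When it is infinite, step (3) can be carried out inside an arbitrarily short interval, where it barely changes the ensemble (Section \ref{sec:converse}).
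\end{enumerate}
Corollary \ref{cor:classes} is proved in Section \ref{sec:classes}. The spectral theory we use is classical: Krein's spectral shift function and rank-one perturbations \cite{Simon}, the divided-difference formula of Birman and Solomyak \cite{BS}, and reflectionless Jacobi matrices \cite{Teschl,Remling}. Condition \eqref{eq:sparse} is a logarithmic variant of the Carleson, or sparseness, condition of harmonic analysis \cite{LN}.

\subsection{On notation and convention}
\begin{enumerate}
 \item The letter $C$ denotes a positive constant that may change between occurrences. It is absolute unless a dependence is displayed.
 \item We write $|X|$ for Lebesgue measure, $f_X$ for the mean of $f$ over $X$, and $\|\nu\|$ for the total variation norm of a measure. A weight $w$ is identified with $w(x)dx$. The semicircle law on $[-2,2]$ is $\rho_{sc}$.
 \item For a compact interval $Q$ we put $\cE_Q:=H_Q+S_Q$. Here $H_Q[f]:=\iint_{Q\times Q}F$, and $S_Q$ is defined as in \eqref{eq:E} using only shells whose hulls lie in $Q$.
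 \item Every subsequence of a sparse sequence is sparse. We use this without comment.
\end{enumerate}

\section{Upper bound on the variance (proof of Theorem \ref{thm:var}, first part)}\label{sec:upper}

\subsection{Relevant estimates and background}
We measure the oscillation of $f$ on a single scale by
\[
 \Theta(x,t):=\frac1t\Big(\iint_{[x-t,x+t]^2}(f(p)-f(q))^2\,dpdq\Big)^{1/2}.
\]
By Jensen's inequality,
\begin{equation}\label{eq:means}
 |f_X-f_Y|\le\kappa^{-1}\Theta(x,t)\qquad\text{if }X,Y\subset[x-t,x+t]\text{ and }|X|,|Y|\ge\kappa t.
\end{equation}

\begin{lemma}\label{lem:osc}
Let finitely many points $(c_k,t_k)\in\RR\times(0,\infty)$ carry weights $w_k\ge0$. Suppose that
\begin{equation}\label{eq:packing}
 \sum\{w_k : |c_k-x|\le t,\ t/2<t_k\le t\}\le K\qquad\text{for all }x\in\RR,\ t>0.
\end{equation}
Then $\sum_kw_k\Theta(c_k,t_k)^2\le CK\iint_UF$, where $U=\bigcup_k[c_k-t_k,c_k+t_k]^2$.
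\end{lemma}

\begin{proof}
The sum is the integral of $(f(p)-f(q))^2$ against $\sum w_kt_k^{-2}$, where $k$ ranges over the indices with $p,q\in[c_k-t_k,c_k+t_k]$. These indices have $t_k\ge|p-q|/2$. Those with $2^{l-1}<t_k\le2^l$ have total weight at most $K$, by \eqref{eq:packing} with $x=p$. Summing over $l$ bounds the coefficient by $CK|p-q|^{-2}$.
\end{proof}

For a measurable $\xi:\RR\to[0,1]$ with compact support, define
\begin{equation}\label{eq:G}
 G(z):=\exp\int\frac{\xi(s)}{s-z}\,ds,\qquad \im z>0.
\end{equation}
The next lemma is used in both halves of Theorem \ref{thm:var}. It says that $|G|$ behaves like a simple pole across a shell exactly when $\xi$ is close to a unit jump there.

\begin{lemma}\label{lem:growth}
For every shell $\Sigma=\{r<|s-c|<R\}$,
\[
 \bigg|\log\frac{R\,|G(c+\ii R)|}{r\,|G(c+\ii r)|}-\int_\Sigma\big|\xi-\one_{(c,\infty)}\big|\,d\lambda_c\bigg|\le\log4.
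\]
\end{lemma}

\begin{proof}
We may take $c=0$. The function $k(s)=\frac{s}{s^2+r^2}-\frac{s}{s^2+R^2}$ has the sign of $s$, and $\int_0^\infty k=\log(R/r)$. Hence the logarithm in the statement equals
\[
 \int(\one_{(0,\infty)}-\xi)\,k\,ds=\int|\xi-\one_{(0,\infty)}|\,|k|\,ds.
\]
The functions $|k(s)|$ and $\one_\Sigma(s)/|s|$ have the same integral, and $|k(s)|\le1/|s|$. So the positive and negative parts of their difference both have integral
\[
 \int_{\RR\setminus\Sigma}|k|\le2\int_0^r\frac{s\,ds}{s^2+r^2}+2\int_R^\infty\frac{R^2\,ds}{s(s^2+R^2)}=\log4.\qedhere
\]
\end{proof}

\subsection{Setup}
For the rest of this section $f$ is bounded and continuous. We first pass from ensembles to rank-one perturbations.

\begin{lemma}\label{lem:cut}
$V_*[f]\le\frac12D[f]$.
\end{lemma}

\begin{proof}
By \eqref{eq:OPE}, the moments of $\cN_n[f]$ are ratios of integrals against $\mu^{\otimes n}$ of continuous functions of polynomial growth. Truncating and then discretizing $\mu$, we may assume that it has finite support. We may also assume that the support has more than $n$ points, since otherwise the variance is zero.

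Let $B$ be multiplication by $x$ on $L^2(\mu)$. It is tridiagonal in the basis $(p_k)$. With $v=\sqrt{a_n}\,(p_{n-1}+p_n)$, the matrix $A=B-vv^*$ commutes with $P_n$. So $f(B)$ and $f(B)-f(A)$ have the same two off-diagonal blocks. By \eqref{eq:var}, each block has squared Hilbert--Schmidt norm $\Var_{\mu,n}[f]$.
\end{proof}

It remains to bound $\|f(A)-f(B)\|_{\HS}$ when $B=A+vv^*$. The two matrices agree on the orthogonal complement of the cyclic subspace of $v$, so we assume that $v$ is cyclic. The eigenvalues $x_i$ of $A$ and $y_j$ of $B$ then interlace strictly, $x_1<y_1<x_2<y_2<\cdots$. Let $e_i$ and $e_j'$ be the unit eigenvectors, and put
\[
 \sigma_i:=|\langle v,e_i\rangle|^2,\qquad \tau_j:=|\langle v,e_j'\rangle|^2,\qquad \pi_{ij}:=|\langle e_i,e_j'\rangle|^2,\qquad d_{ij}:=|x_i-y_j|.
\]
Taking matrix elements between $e_i$ and $e_j'$ gives
\begin{equation}\label{eq:overlap}
 \pi_{ij}=\frac{\sigma_i\tau_j}{d_{ij}^2},\qquad \sum_j\pi_{ij}=1,\qquad \|f(A)-f(B)\|_{\HS}^2=\sum_{i,j}\pi_{ij}(f(x_i)-f(y_j))^2.
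\end{equation}
Let $E:=\bigcup_i(x_i,y_i)$. For $\xi=\one_E$, the function \eqref{eq:G} is $\det(B-z)/\det(A-z)$. Therefore
\begin{equation}\label{eq:Gpartial}
 G(z)=1+\sum_i\frac{\sigma_i}{x_i-z},\qquad \frac1{G(z)}=1-\sum_j\frac{\tau_j}{y_j-z}.
\end{equation}
For $c\in\RR$, let $Z_c$ be the symmetric difference of $E$ and $(c,\infty)$. Define
\[
 \ell_i(t):=\lambda_{x_i}\big(Z_{x_i}\cap[x_i-t,x_i+t]\big).
\]
This function is continuous and nondecreasing. It vanishes for small $t$ and tends to infinity with $t$.

\subsection{Decay of the overlaps}
The quantity $e^{-\ell_i(t)}$ bounds the tail of the overlaps, and it also satisfies a packing estimate.

\begin{lemma}\label{lem:tail}
For all $t>0$, all $i$ and all $x\in\RR$,
\begin{align}
 \sum_{j:\,d_{ij}\ge t}\pi_{ij}&\le8e^{-\ell_i(t)},\label{eq:tail}\\
 \sum_{i:\,|x_i-x|\le t}e^{-\ell_i(t)}&\le20.\label{eq:pack}
\end{align}
\end{lemma}

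\begin{proof}
By \eqref{eq:Gpartial}, $r|G(x_i+\ii r)|\to\sigma_i$ as $r\to0$. So Lemma \ref{lem:growth} gives
\begin{equation}\label{eq:sigma}
 \tfrac14e^{-\ell_i(t)}\le\frac{\sigma_i}{t\,|G(x_i+\ii t)|}\le4e^{-\ell_i(t)}.
\end{equation}
The second formula in \eqref{eq:Gpartial} yields
\[
 \sum_{j:\,d_{ij}\ge t}\pi_{ij}\le2\sigma_i\sum_j\frac{\tau_j}{d_{ij}^2+t^2}=-\frac{2\sigma_i}{t}\im\frac1{G(x_i+\ii t)}\le\frac{2\sigma_i}{t\,|G(x_i+\ii t)|},
\]
which proves \eqref{eq:tail}. If $|x_i-x|\le t$, the first formula yields
\[
 t\,|G(x_i+\ii t)|\ge\sum_k\frac{\sigma_kt^2}{(x_k-x_i)^2+t^2}\ge\frac15\sum_{k:\,|x_k-x|\le t}\sigma_k.
\]
Inserting this in \eqref{eq:sigma} and summing over $i$ proves \eqref{eq:pack}.
\end{proof}

\subsection{Selection of a sparse sequence}
We fix $\delta:=1/32$.

\begin{lemma}\label{lem:select}
Let $(\Sigma_\alpha)$ be a finite family of shells with weights $w_\alpha\in[0,1]$, and let $K\ge1$. Suppose that
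\begin{align}
 &\lambda_{c_\alpha}(\Sigma_\alpha\cap Z_{c_\alpha})\le\delta\quad\text{for every }\alpha,\label{eq:hypA}\\
 &\sum\{w_\alpha : |c_\alpha-x|\le20t,\ R_\alpha\ge t\}\le K\quad\text{for all }x\in\RR,\ t>0.\label{eq:hypB}
\end{align}
Then $\sum_\alpha w_\alpha(\Delta_{\Sigma_\alpha}f)^2\le CK\,\cE[f]$.
\end{lemma}

\begin{proof}
If $R_\alpha<4r_\alpha$, then $|\Delta_{\Sigma_\alpha}f|\le2\Theta(c_\alpha,R_\alpha)$ by \eqref{eq:means}. By \eqref{eq:hypB} and Lemma \ref{lem:osc}, these shells contribute at most $CKH[f]$. So we assume that $R_\alpha\ge4r_\alpha$ for all $\alpha$.

Order the shells so that $R_\alpha$ is nonincreasing. Mark each $\alpha$ independently with probability $w_\alpha/(2K)$. We keep a marked index $\beta$ if no earlier marked index $\alpha$ satisfies $|c_\alpha-c_\beta|\le20R_\beta$. By \eqref{eq:hypB} with $(x,t)=(c_\beta,R_\beta)$, a marked index is kept with conditional probability at least $1/2$. Hence for some outcome
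\[
 \sum_{\alpha\text{ kept}}(\Delta_{\Sigma_\alpha}f)^2\ge\frac1{4K}\sum_\alpha w_\alpha(\Delta_{\Sigma_\alpha}f)^2.
\]
It suffices to show that the kept shells form a sparse sequence.

Each component of a shell $\Sigma_\beta$ has length at least $3R_\beta/4$, and $|\Sigma_\beta\cap Z_{c_\beta}|\le\delta R_\beta$ by \eqref{eq:hypA}. Thus $E$ and its complement each occupy at least a quarter of $I_\beta$.

Fix a kept index $\alpha$, and write $\lambda=\lambda_{c_\alpha}$ and $Z=Z_{c_\alpha}$. If $\beta$ is a later kept index, then $I_\beta$ lies on one side of $c_\alpha$, and $|s-c_\alpha|$ varies on $I_\beta$ by a factor of at most $21/19$. The set $Z\cap I_\beta$ is either $I_\beta\cap E$ or $I_\beta\setminus E$. Therefore
\[
 \lambda(I_\beta)\le8\lambda(Z\cap I_\beta).
\]
Consider first those $I_\beta$ that are contained in $\Sigma_\alpha$. A finite family of intervals has a subfamily with the same union that covers each point at most twice. So their union has $\lambda$-measure at most $16\lambda(Z\cap\Sigma_\alpha)\le1/2$. Any other $I_\beta$ that meets $\Sigma_\alpha$ contains one of the four endpoints of $\Sigma_\alpha$. Together these intervals cover a part of $\Sigma_\alpha$ of $\lambda$-measure at most $4\log(21/19)<1/2$. This proves \eqref{eq:sparse}.
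\end{proof}

\subsection{Proof of the upper bound}
In view of Lemma \ref{lem:cut}, the following proposition gives the last two inequalities of Theorem \ref{thm:var}.

\begin{prop}\label{prop:upper}
$D[f]\le C\,\cE[f]$.
\end{prop}

\begin{proof}
In \eqref{eq:overlap} we split
\begin{equation}\label{eq:split}
 f(x_i)-f(y_j)=[f(x_i)-u(x_i,d_{ij})]+[u(x_i,d_{ij})-u(y_j,d_{ij})]+[u(y_j,d_{ij})-f(y_j)].
\end{equation}
The middle term is at most $\Theta(x_i,2d_{ij})$ in absolute value. The points $(x_i,2d_{ij})$ with weights $\pi_{ij}$ satisfy \eqref{eq:packing} with an absolute constant, since by Lemma \ref{lem:tail}
\[
 \sum_{|x_i-x|\le t}\ \sum_{j:\,d_{ij}>t/4}\pi_{ij}\le8\sum_{|x_i-x|\le t}e^{-\ell_i(t/4)}\le C.
\]
So the middle term contributes at most $CH[f]$. The first and third terms are exchanged when $(A,B,f(x))$ is replaced by $(-B,-A,f(-x))$, and this leaves $\cE$ unchanged. It is therefore enough to treat the first term.

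Put $u(x,0)=f(x)$, so that $u(x,\cdot)$ is continuous on $[0,\infty)$. For each $i$, choose scales $0=t_{i,0}<t_{i,1}<\cdots$ with $\ell_i(t_{i,m})=m\delta$. Take $M$ so large that $t_{i,M}>d_{ij}$ for all $i,j$. Let $\omega_{i,m}$ be the oscillation of $u(x_i,\cdot)$ on $[t_{i,m},t_{i,m+1}]$. We group the indices $j$ by the interval that contains $d_{ij}$, and use \eqref{eq:tail}:
\begin{equation}\label{eq:hardy}
 \sum_j\pi_{ij}(f(x_i)-u(x_i,d_{ij}))^2\le8\sum_{m<M}e^{-m\delta}\Big(\sum_{k\le m}\omega_{i,k}\Big)^2\le C\sum_{m<M}e^{-m\delta}\omega_{i,m}^2.
\end{equation}
The last step is Young's inequality for convolution with the summable sequence $(e^{-m\delta/2})_{m\ge0}$.

For each pair $\alpha=(i,m)$ with $m<M$, choose radii $0<r_\alpha<R_\alpha$ in $[t_{i,m},t_{i,m+1}]$ such that the shell with these radii and centre $c_\alpha=x_i$ has $|\Delta_{\Sigma_\alpha}f|\ge\omega_{i,m}/2$. Give it the weight $w_\alpha=e^{-m\delta}$. Condition \eqref{eq:hypA} holds by the choice of the scales. If $R_\alpha\ge t$, then $(m+1)\delta\ge\ell_i(t)$. For fixed $i$, the weights of such shells therefore add up to at most $Ce^{-\ell_i(t)}$. Covering $[x-20t,x+20t]$ by twenty intervals of length $2t$ and using \eqref{eq:pack}, we obtain \eqref{eq:hypB} with an absolute constant $K$. By Lemma \ref{lem:select}, the sum of \eqref{eq:hardy} over $i$ is at most $C\cE[f]$.
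\end{proof}

\section{Lower bound on the variance (proof of Theorem \ref{thm:var}, second part)}\label{sec:lower}

\subsection{Properties of sparse sequences}
For a sparse sequence, define the \emph{free part} of $\Sigma_k$ to be $\Sigma_k^\circ:=\Sigma_k\setminus\bigcup_{j>k}I_j$. The free parts are pairwise disjoint. The set $\{t<|s-c_k|<2t\}$ has $\lambda_{c_k}$-measure $2\log2>4/3$. So \eqref{eq:sparse} gives
\begin{equation}\label{eq:free}
 \big|\Sigma_k^\circ\cap\{t<|s-c_k|<2t\}\big|\ge t/3\qquad\text{for }r_k\le t\le R_k/2.
\end{equation}

\begin{lemma}\label{lem:sparse}
For every sparse sequence, every interval $Q$, and all $x\in\RR$ and $t>0$,
\begin{gather}
 \sum_{I_k\subset Q}R_k\le6|Q|,\label{eq:carleson}\\
 \#\{k : |c_k-x|\le t,\ r_k\le t,\ R_k\ge t/2\}\le72,\label{eq:count}\\
 \sum_k\big(\Theta(c_k,2r_k)^2+\Theta(c_k,R_k)^2\big)\le C\iint_{\bigcup_kI_k\times I_k}F.\label{eq:ends}
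\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:free}, $|\Sigma_k^\circ|\ge R_k/6$, and \eqref{eq:carleson} follows by disjointness. For an index counted in \eqref{eq:count}, apply \eqref{eq:free} at the scale $\min(t,R_k/2)\ge t/4$. It shows that $\Sigma_k^\circ$ has measure at least $t/12$ inside $[x-3t,x+3t]$. This gives \eqref{eq:count}. By \eqref{eq:count}, each of the families $(c_k,2r_k)$ and $(c_k,R_k)$ satisfies \eqref{eq:packing} with unit weights and $K=72$. So \eqref{eq:ends} follows from Lemma \ref{lem:osc}.
\end{proof}

\subsection{Ensembles with a prescribed spectral shift}\label{sec:construct}
Let $\xi_0:=\frac12\one_{[-2,2]}$. For a compact interval $Q$, let $\Xi_Q$ be the set of step functions $\xi$ with values in $\{0,\frac12,1\}$ that equal $\xi_0$ outside $Q$ and equal $\frac12$ on some interval of positive length. We attach a two-sided Jacobi matrix to each $\xi\in\Xi_Q$.

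The function $G$ in \eqref{eq:G} maps the upper half-plane to itself, and its boundary values satisfy $\arg G(x)=\pi\xi(x)$ a.e. Outside the convex hull of $\supp\xi$ it is analytic, and positive on the real axis. Hence
\begin{equation}\label{eq:m}
 \frac{G(z)-1}{G(z)+1}=a\,m(z),\qquad m(z)=\int\frac{d\rho(s)}{s-z},\qquad a=\frac12\int\xi,
\end{equation}
for a compactly supported probability measure $\rho$. This measure has positive density where $\xi=\frac12$, so its support is infinite.

Let $J_+$ be the Jacobi matrix of $\rho$, acting on the sites $1,2,\dots$. Place its mirror image on the sites $0,-1,\dots$, and join the sites $0$ and $1$ by the entry $a$. The result is a bounded Jacobi matrix $J^\xi$ on $\ell^2(\ZZ)$. For $\xi=\xi_0$ we have $G=G_0$, $a=1$ and $\rho=\rho_{sc}$. In that case $J^\xi$ is the free Jacobi matrix, with diagonal entries $0$ and off-diagonal entries $1$.

Let $\mu_n^\xi$ be the spectral measure, at its first site, of the restriction of $J^\xi$ to the sites $k\ge1-n$. The polynomials $p_0,\dots,p_{n-1}$ of $\mu_n^\xi$ correspond to the sites $1-n,\dots,0$. The restrictions converge strongly to $J^\xi$. So for bounded continuous $f$, \eqref{eq:var} and Fatou's lemma give
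\begin{equation}\label{eq:fatou}
 \cV_\xi[f]:=\sum_{i\le0<j}|f(J^\xi)_{ij}|^2\le\liminf_{n\to\infty}\Var_{\mu_n^\xi,n}[f]\le V_*[f].
\end{equation}

\begin{lemma}\label{lem:formula}
Let $\xi\in\Xi_Q$ and $\Omega=\{\xi=\frac12\}$. The spectrum of $J^\xi$ lies in the convex hull of $\supp\xi$. For bounded continuous $f$,
\begin{equation}\label{eq:formula}
 \cV_\xi[f]\ge\frac1{4\pi^2}\iint_{\Omega\times\Omega}F(x,y)\,\frac{|G(x)|}{|G(y)|}\,dxdy.
\end{equation}
\end{lemma}

\begin{proof}
Let $(e_k)$ now denote the standard basis. The matrix $J^\xi$ commutes with the reflection $k\mapsto1-k$. On odd and on even sequences it acts as
\[
 A=J_+-a\,e_1e_1^*\qquad\text{and}\qquad B=J_++a\,e_1e_1^*,
\]
respectively. For $i,j\ge1$ we have $f(J^\xi)_{1-i,j}=\frac12(f(B)-f(A))_{ij}$. Thus $\cV_\xi[f]=\frac14\|f(B)-f(A)\|_{\HS}^2$.

The vector $v=\sqrt{2a}\,e_1$ is cyclic for $A$ and $B$, and $B-A=vv^*$. Let $\sigma$ and $\tau$ be its spectral measures for $A$ and $B$. The resolvent identity and \eqref{eq:m} give
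\[
 \int\frac{d\sigma(s)}{s-z}=\frac{2am}{1-am}=G-1,\qquad \int\frac{d\tau(s)}{s-z}=\frac{2am}{1+am}=1-\frac1G.
\]
This proves the claim on the spectrum. It also shows that, a.e.\ on $\Omega$, the densities of $\sigma$ and $\tau$ are $|G|/\pi$ and $1/(\pi|G|)$.

To prove \eqref{eq:formula} we may assume that $f(B)-f(A)$ is Hilbert--Schmidt. In the two spectral representations, the identity operator becomes a unitary $W:L^2(\sigma)\to L^2(\tau)$ with $yW-Wx=\langle\,\cdot\,,1\rangle1$. If $X$ and $Y$ are disjoint compact sets, this equation determines $\one_YW\one_X$ uniquely, and the solution has kernel $1/(y-x)$. So the kernel of $f(y)W-Wf(x)$ equals $(f(y)-f(x))/(y-x)$ almost everywhere off the diagonal. Hence $\|f(B)-f(A)\|_{\HS}^2\ge\iint_{x\ne y}F\,d\sigma d\tau$, and \eqref{eq:formula} follows.
\end{proof}

\subsection{Proof of the lower bound}
We prove a local statement, which is needed again in Section \ref{sec:converse}. Letting $Q$ increase to $\RR$ and using \eqref{eq:fatou}, it gives $\cE[f]\le CV_*[f]$. This completes the proof of Theorem \ref{thm:var}.

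\begin{prop}\label{prop:lower}
For every compact interval $Q$ and every bounded continuous $f$,
\[
 \cE_Q[f]\le C\sup_{\xi\in\Xi_Q}\cV_\xi[f].
\]
\end{prop}

\begin{proof}
First take $\xi=\frac12$ on $Q$. Symmetrizing \eqref{eq:formula} in $x,y$ and using $t+t^{-1}\ge2$, we get
\begin{equation}\label{eq:Hlower}
 H_Q[f]\le4\pi^2\,\cV_\xi[f].
\end{equation}

Now let $\Sigma_1,\dots,\Sigma_m$ be sparse, with hulls in $Q$. Start from $\xi=\frac12$ on $Q$. For $k=1,\dots,m$ in turn, overwrite the values on $I_k$ by
\[
 \xi(s)=\begin{cases}0,& -R_k/2\le s-c_k\le-2r_k,\\ 1,&\ \ \ 2r_k\le s-c_k\le R_k/2,\\ \frac12,&\text{elsewhere in }I_k.\end{cases}
\]
The final function lies in $\Xi_Q$, and on $\Sigma_k^\circ$ it keeps the values given at step $k$. Fix $k$, and drop the index from $c_k,r_k,R_k$. By \eqref{eq:sparse},
\[
 \int_{\Sigma_k}|\xi-\one_{(c,\infty)}|\,d\lambda_c\le1+4\log2.
\]
Lemma \ref{lem:growth} then gives
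\begin{equation}\label{eq:pole}
 \frac{|G(c+\ii r)|}{|G(c+\ii R)|}\ge C^{-1}\frac Rr.
\end{equation}

We transfer this estimate to the real line. Let $z=c+\ii t$ and $h=\log G-\log G(z)$. Since $\log G$ belongs to the Hardy space $H^2$, the Poisson integral of $h^2$ at $z$ equals $h(z)^2=0$. So $(\re h)^2$ and $(\im h)^2$ have the same Poisson integral at $z$. As $|\im h|\le\pi$, it follows that
\begin{equation}\label{eq:BMO}
 \frac1t\int_{c-t}^{c+t}\big(\log|G(s)|-\log|G(c+\ii t)|\big)^2ds\le C\qquad\text{for all }t>0.
\end{equation}
The same bound holds with the integral taken over $[c-2t,c+2t]$, because the Poisson kernel is at least $1/(5\pi t)$ there.

The sets $\Sigma_k^\circ\cap\{r<|s-c|<2r\}$ and $\Sigma_k^\circ\cap\{R/2<|s-c|<R\}$ lie in $\Omega$. By \eqref{eq:free}, their measures are at least $r/3$ and $R/6$. By \eqref{eq:BMO} and Chebyshev's inequality, they contain subsets $X_k$ and $Y_k$, respectively, with $|X_k|\ge r/6$ and $|Y_k|\ge R/12$, such that
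\[
 |G|\ge C^{-1}|G(c+\ii r)|\ \text{ on }X_k,\qquad |G|\le C|G(c+\ii R)|\ \text{ on }Y_k.
\]
We have $|x-y|\le2R$ on $X_k\times Y_k$. So \eqref{eq:pole} and Jensen's inequality give
\[
 \iint_{X_k\times Y_k}F(x,y)\frac{|G(x)|}{|G(y)|}\,dxdy\ge\frac{1}{CrR}\iint_{X_k\times Y_k}(f(x)-f(y))^2dxdy\ge C^{-1}(f_{X_k}-f_{Y_k})^2.
\]
The sets $X_k\times Y_k$ are pairwise disjoint. Hence $\sum_k(f_{X_k}-f_{Y_k})^2\le C\cV_\xi[f]$ by Lemma \ref{lem:formula}. Finally, by \eqref{eq:means},
\[
 |\Delta_{\Sigma_k}f|\le|f_{X_k}-f_{Y_k}|+C\Theta(c_k,2r_k)+C\Theta(c_k,R_k).
\]
With \eqref{eq:ends} this gives $\sum_k(\Delta_{\Sigma_k}f)^2\le C\cV_\xi[f]+CH_Q[f]$. Together with \eqref{eq:Hlower}, this proves the proposition.
\end{proof}

\section{Approximation by smooth functions (proofs of Lemma \ref{lem:approx} and Theorem \ref{thm:CLT})}\label{sec:approx}

\subsection{Large and small shells}
Let $S^\eta[f]$ be defined as in \eqref{eq:E}, using only shells with $R_k\le\eta$. The remaining shells are controlled by the supremum norm.

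\begin{lemma}\label{lem:large}
If $f$ is a bounded Borel function supported in $[-T,T]$ and $\eta>0$, then
\[
 S[f]\le S^\eta[f]+C(T,\eta)\|f\|_\infty^2.
\]
\end{lemma}

\begin{proof}
Consider a sparse sequence with all $R_k>\eta$. It is enough to bound $\sum_ku(c_k,t_k)^2$ for $t_k=r_k$ and for $t_k=R_k$. The average $u(c_k,t_k)$ vanishes unless $|c_k|\le T+t_k$, and its modulus is at most $\|f\|_\infty\min(1,T/t_k)$. By \eqref{eq:count}, there are at most $C(1+T/t)$ nonzero terms with $t/2<t_k\le t$. The resulting bounds are summable over $t=2\eta,4\eta,\dots$. The other terms have $t_k=r_k\le\eta<R_k$. By \eqref{eq:count} again, at most $C(1+T/\eta)$ of them are nonzero.
\end{proof}

The next lemma is the reason why a bounded variance and the CLT lead to the same class of functions.

\begin{lemma}\label{lem:small}
If $f$ is a bounded Borel function with $\cE[f]<\infty$, then $S^\eta[f]\to0$ as $\eta\to0$.
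\end{lemma}

\begin{proof}
Suppose that $S^\eta[f]>\gamma>0$ for all $\eta$. Fix a sparse sequence $\mathcal A$ whose sum of squared increments exceeds $S[f]-\gamma/4$. We will extend it to a sparse sequence whose sum exceeds $S[f]$.

Let $\theta\in(0,1)$ and $\eta>0$. Take a sparse sequence $\mathcal B$ with all $R_j\le\eta$ and with sum greater than $\gamma$. Replace each outer radius $R_j$ by $\theta R_j$, and delete the shells with $\theta R_j<4r_j$. The new sequence $\mathcal B'$ is sparse, since the shells and the hulls have only become smaller. Regard a deleted shell as having increment zero. By \eqref{eq:means}, the $j$th increment has changed by at most $C\theta^{-1}\Theta(c_j,R_j)$. By \eqref{eq:ends}, the squares of these changes add up to at most
\[
 C\theta^{-2}\iint_{|x-y|\le2\eta}F.
\]
This tends to zero with $\eta$, because $H[f]<\infty$. So for each $\theta$, the sum of $\mathcal B'$ exceeds $\gamma/2$ once $\eta$ is small.

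Let $\Sigma_k$ belong to $\mathcal A$, and assume that $2\eta\le R_k$. If a hull of $\mathcal B'$ meets $\Sigma_k$, the corresponding hull of $\mathcal B$ lies in $[c_k-2R_k,c_k+2R_k]$. By \eqref{eq:carleson}, the hulls of $\mathcal B'$ therefore cover a part of $\Sigma_k$ of $\lambda_{c_k}$-measure at most $48\theta R_k/r_k$. The sequence $\mathcal A$ is finite, and the second inequality in \eqref{eq:sparse} is strict. So we can choose $\theta$, and then $\eta$, such that $\mathcal A$ followed by $\mathcal B'$ is sparse and has sum greater than $S[f]+\gamma/4$. This is a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{lem:approx}}
\begin{proof}
A single shell with $R\ge4r$ is a sparse sequence. Comparing both averages with one on a much smaller scale, we find
\[
 |u(x,t)-u(x,t')|\le2S^\eta[f]^{1/2}\qquad\text{for }x\in\RR\text{ and }0<t,t'\le\eta.
\]
By Lemma \ref{lem:small}, the continuous functions $u(\cdot,t)$ converge uniformly as $t\to0$. The limit equals $f$ a.e., so we may assume that $f$ is continuous.

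Let $f^k$ be the convolution of $f$ with a smooth probability density supported in $[-1/k,1/k]$. Then $\|f-f^k\|_\infty\to0$, and $H[f-f^k]\to0$ by the Fourier representation of $H$. The seminorm $(S^\eta)^{1/2}$ is translation invariant, so Jensen's inequality gives $S^\eta[f^k]\le S^\eta[f]$. By Lemma \ref{lem:large},
\[
 \limsup_{k\to\infty}S[f-f^k]\le4S^\eta[f]\qquad\text{for every }\eta>0.
\]
The right-hand side tends to zero with $\eta$ by Lemma \ref{lem:small}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:CLT}}
\begin{proof}
We begin with smooth functions. Each moment of the measure $\Gamma_n$ in \eqref{eq:var} is, for large $n$, a fixed polynomial in finitely many of the coefficients $a_{n+k},b_{n+k}$. More precisely, \eqref{eq:Nevai} gives for every polynomial $q$
\[
 \int q\,p_n^2\,d\mu_n\to\int_{-2}^2\frac{q(x)\,dx}{\pi\sqrt{4-x^2}},\qquad \int q\,p_np_{n-1}\,d\mu_n\to\int_{-2}^2\frac{x\,q(x)\,dx}{2\pi\sqrt{4-x^2}},
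\]
and the first limit also holds for $p_{n-1}^2$. So the moments of $\Gamma_n$ converge to those of the weight in \eqref{eq:VGUE}. That weight has compact support. Hence $\Gamma_n$ converges to it against all continuous functions of polynomial growth. This has two consequences:
\begin{align}
 \Var_{\mu_n,n}[g]&\to\VG[g]&&\text{if $g\in C^1$ and $g'$ has polynomial growth},\label{eq:C1}\\
 \VG[g]&\le V_*[g]&&\text{if $g$ is bounded and continuous}.\label{eq:lsc}
\end{align}
For \eqref{eq:lsc} we used that the squared divided difference, set to zero on the diagonal, is lower semicontinuous.

Let $g\in C_c^\infty(\RR)$. Choose polynomials $q$ with $q'\to g'$ uniformly on $[-2,2]$. By \eqref{eq:C1}, $\lim_n\Var_{\mu_n,n}[g-q]=\VG[g-q]$, and this can be made arbitrarily small. So the Breuer--Duits CLT for polynomials implies the CLT for $g$.

Now let $f$ be as in the theorem, and take $f^k$ from Lemma \ref{lem:approx}. By Theorem \ref{thm:var} and \eqref{eq:lsc},
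\[
 \sup_n\Var_{\mu_n,n}[f-f^k]+\VG[f-f^k]\le C\cE[f-f^k]\to0.
\]
Thus the CLT and the convergence of the variance pass from $f^k$ to $f$.

Finally, tilting \eqref{eq:OPE} by $e^{t\cN_n[f]}$ gives the OPE of $e^{tf}\mu$. Therefore
\begin{equation}\label{eq:tilt}
 \frac{d^2}{dt^2}\log\EE\big[e^{t\cN_n^\circ[f]}\big]=\Var_{e^{tf}\mu,n}[f],\qquad t\in\RR.
\end{equation}
By Theorem \ref{thm:var}, $\EE[e^{t\cN_n^\circ[f]}]\le e^{Ct^2\cE[f]}$ in every OPE. This gives uniform integrability, and hence the convergence of $\EE[e^{z\cN_n^\circ[f]}]$ for all $z\in\CC$.
\end{proof}

\section{Failure of the CLT (proof of Theorem \ref{thm:converse})}\label{sec:converse}

\subsection{Relevant lemmas}
We need to localize the singularity of $f$, to compare different weights, and to control the measures $\mu_n^\xi$ of Section \ref{sec:construct}.

\begin{lemma}\label{lem:local}
Let $f$ be a bounded Borel function with compact support and $\cE[f]=\infty$. For every $\epsilon>0$ there is an interval $Q$ of length $\epsilon$ that meets $\supp f$ and has $\cE_Q[f]=\infty$.
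\end{lemma}

\begin{proof}
Every interval of length at most $\epsilon/2$ lies in one of the intervals $Q_l=[l\epsilon/2,\,l\epsilon/2+\epsilon]$, $l\in\ZZ$. The integral of $F$ over $\{|x-y|>\epsilon/2\}$ is finite. Together with Lemma \ref{lem:large}, this gives $\cE[f]\le\sum_l\cE_{Q_l}[f]+C(f,\epsilon)$. Only the finitely many $Q_l$ that meet $\supp f$ contribute.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $f$ be a bounded Borel function.
\begin{enumerate}
 \item If $0<\kappa_1\le g\le\kappa_2$, then $\frac{\kappa_1}{\kappa_2}\Var_{\mu,n}[f]\le\Var_{g\mu,n}[f]\le\frac{\kappa_2}{\kappa_1}\Var_{\mu,n}[f]$.
 \item Along any sequence of OPEs in which the variance $v_n$ of $\cN_n[f]$ tends to infinity, $\cN_n^\circ[f]/\sqrt{v_n}$ converges in distribution to a standard Gaussian. In particular, $\cN_n[f]$ is not tight under any centring.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the space of polynomials of degree less than $n$. By \eqref{eq:var}, the variance is the squared Hilbert--Schmidt norm of the map $p\mapsto fp$ from $\mathcal P$ to $L^2(\mu)/\mathcal P$. Replacing $\mu$ by $g\mu$ composes this map with two identity maps, of norms at most $\kappa_1^{-1/2}$ and $\kappa_2^{1/2}$. This gives the upper bound in (1), and the lower bound follows by exchanging the measures.

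By (1), the right-hand side of \eqref{eq:tilt} lies between $v_ne^{-2|t|\|f\|_\infty}$ and $v_ne^{2|t|\|f\|_\infty}$. Integrating twice gives $\log\EE[\exp(t\cN_n^\circ[f]/\sqrt{v_n})]\to t^2/2$, which proves (2).
\end{proof}

The proof of the next lemma is the standard argument for reflectionless Jacobi matrices; compare \cite[Chapter 8]{Teschl} and \cite{Remling}.

\begin{lemma}\label{lem:TV}
If $Q\subset(-2,2)$ and $\xi\in\Xi_Q$, then for all $n$ the measure $\mu_n^\xi$ is supported in $[-2,2]$ and
\[
 \|\mu_n^\xi-\rho_{sc}\|\le C|Q|^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $J=J^\xi$. Its spectrum lies in $[-2,2]$ by Lemma \ref{lem:formula}, so the same is true of its restrictions. We may assume that $|Q|$ is small.

Put $k=-n$ and $\alpha_\pm=J_{k,k\pm1}$. Let $\nu_\pm$ be the spectral measures, at the sites $k\pm1$, of the restrictions of $J$ to the right and to the left of $k$. Thus $\nu_+=\mu_n^\xi$. Let $m_\pm$ be their Stieltjes transforms. By the Schur complement formula,
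\begin{equation}\label{eq:schur}
 h(z):=-\frac1{(J-z)^{-1}_{kk}}=z-J_{kk}+\alpha_+^2m_+(z)+\alpha_-^2m_-(z).
\end{equation}
Let $\psi^+$ solve $J\psi=z\psi$ with $(\psi_0^+,\psi_1^+)=(1,-am(z))$, and put $\psi_j^-=\psi_{1-j}^+$. These solutions are square summable at $+\infty$ and at $-\infty$, respectively. Hence $\alpha_\pm m_\pm=-\psi^\pm_{k\pm1}/\psi^\pm_k$.

Let $z$ tend to a point $x\in(-2,2)\setminus Q$. There $G$ is continuous, nonzero and purely imaginary. By \eqref{eq:m}, $am(x)$ has modulus one and is not real. Consequently $\psi^-=-am(x)\overline{\psi^+}$. Also $\psi^+$ and $\overline{\psi^+}$ are linearly independent, so $\psi_k^+\ne0$. Dividing the equation for $\psi^+$ at the site $k$ by $\psi_k^+$, we get
\[
 x-J_{kk}+\alpha_+^2m_+(x)+\alpha_-^2\overline{m_-(x)}=0.
\]
Comparing with \eqref{eq:schur},
\begin{equation}\label{eq:refl}
 h(x)=2\ii\,\alpha_+^2\im m_+(x)=2\ii\,\alpha_-^2\im m_-(x),\qquad x\in(-2,2)\setminus Q.
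\end{equation}

The function $h$ maps the upper half-plane to itself, and $h(z)\sim z$ at infinity. It is positive on $(2,\infty)$ and negative on $(-\infty,-2)$. So by \eqref{eq:refl} its argument agrees with that of $\sqrt{z^2-4}$ a.e.\ on $\RR\setminus Q$. It follows that
\[
 h(z)=\sqrt{z^2-4}\,\exp\int_Q\frac{\chi(s)}{s-z}\,ds\qquad\text{for some real $\chi$ with }|\chi|\le\tfrac12.
\]
Expanding at infinity and using \eqref{eq:schur} gives $\alpha_+^2+\alpha_-^2=2+O(|Q|)$. On the part of $(-2,2)$ at distance more than $|Q|^{1/2}$ from $Q$, \eqref{eq:refl} shows that both measures $\alpha_\pm^2\nu_\pm$ have density $\rho_{sc}(x)(1+O(|Q|^{1/2}))$. Each therefore has mass $1+O(|Q|^{1/2})$ on this set, and mass $O(|Q|^{1/2})$ off it. In particular $\alpha_+^2=1+O(|Q|^{1/2})$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}
\begin{proof}
The statement on tightness follows from (1) and (2) by Lemma \ref{lem:compare}.

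\emph{Part (1).} By Lemma \ref{lem:local} and Proposition \ref{prop:lower}, there are intervals $Q_l$ of length $1/l$ that meet $\supp f$, and functions $\xi_l\in\Xi_{Q_l}$, with $\cV_{\xi_l}[f]>l$. The $\xi_l$ have uniformly bounded supports and converge to $\xi_0$ in $L^1$. So in \eqref{eq:m}, $a$ tends to $1$ and the moments of $\rho$ tend to those of $\rho_{sc}$. Hence $J^{\xi_l}$ converges entrywise to the free Jacobi matrix.

By \eqref{eq:fatou}, we can choose $n_1<n_2<\cdots$ such that $\Var_{\mu_n^{\xi_l},n}[f]>l$ for all $n\ge n_l$. Put $\mu_n=\mu_n^{\xi_l}$ for $n_l\le n<n_{l+1}$. The coefficients $a_{n+k}(\mu_n)$ and $b_{n+k}(\mu_n)$ are entries of $J^{\xi_l}$ in positions that depend only on $k$. Thus \eqref{eq:Nevai} holds, and the variance tends to infinity.

\emph{Part (2).} The set $\cW$ is a $G_\delta$ in the closed cone of nonnegative $L^1$ functions, since each condition $|\{w=0\}|<1/l$ is open there. So $\cW$ is a Baire space. For fixed $n$, $\Var_{w,n}[f]$ is $L^1$-continuous in the nonzero weight $w$, by \eqref{eq:OPE}. Hence
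\[
 O_K:=\{w\in\cW : \Var_{w,n}[f]>K\text{ for some }n\}
\]
is open. The weights in the statement form the set $\bigcap_{K\ge1}O_K$, so it suffices to show that each $O_K$ is dense.

Weights of the form $w_0=g\rho_{sc}$, with $g$ continuous and positive on $[-2,2]$, are dense in $\cW$. Fix such a weight and a number $\eta>0$. By Lemmas \ref{lem:local} and \ref{lem:TV}, there is an interval $Q\subset(-2,2)$ with $\cE_Q[f]=\infty$ and
\[
 \|g\mu_n^\xi-w_0\|<\eta\qquad\text{for all $\xi\in\Xi_Q$ and all $n$}.
\]
It remains to deal with two points: $f$ need not be continuous, and $\mu_n^\xi$ need not have a density. For $0<\epsilon<1$ and $|s|\le1$, the affine map $T_{\epsilon,s}(x)=(1-\epsilon)x+\epsilon s$ sends $[-2,2]$ into itself. The functions
\[
 f_\epsilon:=\frac12\int_{-1}^1f\circ T_{\epsilon,s}\,ds
\]
are bounded and continuous, and they converge to $f$ in $L^1$ as $\epsilon\to0$. The functional $\cE_Q$ is lower semicontinuous on $L^1$, so $\cE_Q[f_\epsilon]\to\infty$. Also $\sup_s\|(T_{\epsilon,s})_*w_0-w_0\|<\eta$ for all small $\epsilon$.

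Fix such an $\epsilon$, small enough that $\cE_Q[f_\epsilon]$ is large in terms of $K$ and $g$. Proposition \ref{prop:lower}, \eqref{eq:fatou} and Lemma \ref{lem:compare} then provide $\xi$ and $n$ such that $\nu=g\mu_n^\xi$ has $\Var_{\nu,n}[f_\epsilon]>K$. The measure
\[
 \nu':=\frac12\int_{-1}^1(T_{\epsilon',s})_*\nu\,ds
\]
has a density, and it converges weakly to $\nu$ as $\epsilon'\to0$. So for small $\epsilon'$ we have $\Var_{\nu',n}[f_\epsilon]>K$ and $\|\nu'-w_0\|<2\eta$.

The variance is convex in the test function. Hence $\Var_{\nu',n}[f\circ T_{\epsilon,s}]>K$ for some $s$. An affine image of an OPE is the OPE of the image measure. So the weight $w=(T_{\epsilon,s})_*\nu'$ satisfies $\Var_{w,n}[f]>K$ and $\|w-w_0\|<3\eta$. Adding a small positive constant to $w$ gives an element of $O_K$ within distance $3\eta$ of $w_0$.
\end{proof}

\section{Classical function classes (proof of Corollary \ref{cor:classes})}\label{sec:classes}

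\subsection{Sufficient conditions}
Let $f\in C_c(\RR)$ with $H[f]<\infty$, and let $(\Sigma_k)$ be sparse. By Lemma \ref{lem:large}, we may assume that $R_k\le1$. We may also assume that every $I_k$ meets $\supp f$.

\emph{Case (1).} Let $\nu=|df|$, and let $\Sigma_k^-$ and $\Sigma_k^+$ be the left and right components of $\Sigma_k$. The means of $f$ over $(c_k+r_k,c_k+2r_k)$ and over $(c_k+R_k/2,c_k+R_k)$ differ by at most $\nu(\Sigma_k^+)$. The same holds on the left with $\nu(\Sigma_k^-)$. Using the side of smaller mass and \eqref{eq:means}, we obtain
\[
 (\Delta_{\Sigma_k}f)^2\le C\big(\nu(\Sigma_k^-)\nu(\Sigma_k^+)+\Theta(c_k,2r_k)^2+\Theta(c_k,R_k)^2\big).
\]
A pair $x<y$ lies in at most $72$ of the sets $\Sigma_k^-\times\Sigma_k^+$, by \eqref{eq:count} with $t=y-x$. With \eqref{eq:ends}, this bounds the sum over $k$ by $C(\|\nu\|^2+H[f])$.

\emph{Case (2).} Here $(\Delta_{\Sigma_k}f)^2\le C(f)R_k$. All the hulls lie in a fixed interval, so the sum is bounded by \eqref{eq:carleson}.

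\emph{Case (3).} We may assume that $s<1$. The Sobolev embedding on $I_k$ gives
\[
 (\Delta_{\Sigma_k}f)^2\le C(s)R_k^{2s-1}\iint_{I_k\times I_k}\frac{(f(x)-f(y))^2}{|x-y|^{1+2s}}\,dxdy.
\]
By \eqref{eq:count}, the hulls with $2^{-l-1}<R_k\le2^{-l}$ cover each point at most $72$ times. So the sum is at most $C(s)\|f\|_{H^s}^2\sum_{l\ge0}2^{-l(2s-1)}$, which is finite.

\subsection{The counterexample}
For $L\ge2$ let
\[
 \phi_L(x):=\min\big(1,\ L^{-1}\log_+(1/|x|)\big).
\]
Its mean over $[-e^{-L},e^{-L}]$ is $1$, and its mean over $[-1,1]$ is at most $1/L$. So its increment across the corresponding shell has modulus at least $1/2$. The radial extension of $\phi_L$ to the upper half-plane is supported in the unit half-disc and has Dirichlet energy $\pi/L$.

For $l\ge1$, divide $[2^{-l},2^{1-l}]$ into $m_l$ equal intervals $[c_k-R,c_k+R]$, and set
\[
 f_l(x):=m_l^{-1/2}\sum_{k=1}^{m_l}\phi_{2^l}\Big(\frac{x-c_k}{R}\Big),\qquad f:=\sum_{l\ge1}f_l.
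\]
We have $\|f_l\|_\infty=m_l^{-1/2}$ and $\|f_l'\|_\infty\le C(l)m_l^{1/2}$. Hence $\|f_l\|_{C^s}\le C(l)m_l^{s-1/2}$ for $0<s<1/2$. If $m_l$ grows fast enough, $f$ is H\"older continuous of every order less than $1/2$. It is supported in $[0,1]$.

The half-discs over the different intervals have disjoint interiors. So $f$ has an extension to the upper half-plane with Dirichlet energy $\pi\sum_l2^{-l}$. By Dirichlet's principle $H[f]<\infty$, and therefore $\VG[f]<\infty$.

On the other hand, the shells attached to the individual bumps have hulls with disjoint interiors. Any finite collection of them is thus sparse. Each value of $l$ contributes at least $1/4$ to the sum of squared increments, so $S[f]=\infty$. By Theorem \ref{thm:converse}, the CLT for $f$ fails for a dense $G_\delta$ set of weights $w\in\cW$. \qed

\end{document}
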